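# Cross-Point Instability and Coarse Space Lower Bounds for a Hybrid Schwarz Iteration for Helmholtz Problems with Minimal Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The edge multiscale space based hybrid Schwarz method (EMs-HS) of Fu, Gong, Li and Wang combines local impedance solves with a coarse space of level $\ell$. When the overlap is of the order of the mesh size $h$, their convergence theory needs $2^\ell\gtrsim H/h$, where $H$ is the subdomain size. We show that this requirement cannot be relaxed in general. We use linear elements on a uniform mesh and a checkerboard decomposition. The subdomains are either built from a fixed number of element layers with distance-based weights, or are boxes with slightly perturbed weights.

On the unit square, suppose that $(kH)^2+2^{-\ell}k^3H^2$ is small, where $k$ is the wavenumber, and that $L=\log(2^{-\ell}H/h)$ is large. We prove that the spectral radius of the iteration is $\frac{2\kappa}{\pi}L+O(\sqrt L)$, with an explicit $\kappa>0$ that equals $1$ for one layer. Thus the iteration diverges unless the coarse space contains a fixed fraction of the interface unknowns. On the unit cube we prove a lower bound for arbitrary coarse corrections. For $H=k^{-1}$ and $h\simeq k^{-3/2}$, every coarse space of dimension $O(k^3)$ lets some error grow by a factor $\exp(ck^{1/4}/\log k)$.

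**AMS subject classifications:** 65F08, 65F10, 65N55

**Key words:** Helmholtz equation, hybrid Schwarz method, minimal overlap, cross points, lower bounds

## 1 Introduction

Overlapping Schwarz methods with impedance transmission conditions are among the main parallel solvers for the Helmholtz equation. Overlap costs memory and communication, so one would like to use only a few layers of elements. The theory of the one-level method, RAS-imp, gives conditions for power contractivity on strip decompositions [9, 10].

Two-level methods have been analyzed with spectral, multiscale and polynomial coarse spaces [5, 6, 7, 8]. Fu, Gong, Li and Wang [1] use the edge multiscale space of [4], which is generated by piecewise linear Dirichlet data with $2^\ell$ pieces on each subdomain edge. They allow general subdomains and partitions of unity, and they emphasize two extreme cases: overlap $\delta\simeq h$, and coarse dimension of order $k^d$. In the first case their condition on the level forces $2^\ell\gtrsim H/h$. A fully discrete analysis appears in [2]. For a modified method, [3] bounds the contraction factor by $C2^{-\ell}(H/\delta)(H/h)^{1/2}$, which for $\delta\simeq h$ again requires $2^\ell\gtrsim H/h$.

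These are sufficient conditions for a contraction in norm. The error operator is far from normal, so the iteration might converge at much lower levels, and the Krylov experiments in [1] succeed with $\ell\le2$. This raises two questions. Does the iteration need such a large level? Can some other coarse space attain both extreme cases at once?

In this work we answer both questions for the two families of decompositions defined in Section 3. The first contains the subdomains of [1] with one element layer and multiplicity weights. The second consists of boxes, as in [2], with an admissible partition of unity that is not a tensor product.

Theorem 5.1 treats the unit square. If $(kH)^2+2^{-\ell}k^3H^2$ is small and $2^{-\ell}H/h$ is large, then

$$\rho(I-B_{\rm hybrid}A)=\frac{2\kappa}{\pi}\log\frac{H}{2^\ell h}+O\Big(\log^{1/2}\frac{H}{2^\ell h}\Big).$$

For $\delta\simeq h$, the mesh conditions of [1], taken with a small constant, imply our smallness condition at every level. Hence $2^\ell\gtrsim H/h$ is necessary for convergence. Theorem 6.1 treats the unit cube with $kH\le1$ and an arbitrary coarse correction. For $H=k^{-1}$ and $h\simeq k^{-3/2}$, it shows that even polynomial bounds on the powers of the error operator require dimension $\gtrsim k^{7/2}/\log k$.

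The mechanism is as follows. Near a cross point, the partition of unity converts differences between local solutions into a point source. The next local solves amplify this source by the logarithmic singularity of their Green's functions, and the coarse correction only truncates the logarithm at the scale $2^{-\ell}H$.

The closest earlier result we know is due to Gander and Kwok [11]. They show that a discrete, one-level, nonoverlapping Robin method for a definite model problem diverges unless the Robin parameter at the cross point is of order $1/h$. Here the method is overlapping, and the main task is to show that the instability survives an indefinite global coarse solve. We use the interface formulation of [10], logarithmic estimates from substructuring theory [12], and the elliptic projection technique of [13].

Sections 2 and 3 describe the discretization and the iteration, and analyze a model interface operator. Section 4 studies the coarse space. Sections 5 and 6 prove the two theorems.

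Throughout, $\|\cdot\|_D$ and $(\cdot,\cdot)_D$ are the norm and inner product of $L^2(D)$, and $D$ is omitted when it is the whole domain of the function. We set $\|v\|_V^2=\|\nabla v\|^2+k^2\|v\|^2$. The Euclidean norm is $|\cdot|$, and $|v|_D$ is the Euclidean norm of the nodal values in $D$. Norms of a tuple $(w_i)$ are square sums over $i$. Constants in $\lesssim$ and $O(\cdot)$ depend only on the parameters $m,\omega,\alpha$ of Section 3.

## 2 The Helmholtz problem and its discretization

Let $\Omega=(0,1)^d$, $k\ge1$, $V=H^1(\Omega)$ and

$$a(u,v)=(\nabla u,\nabla v)-k^2(u,v)+\mathrm ik(u,v)_{\partial\Omega},\qquad b(u,v)=a(u,v)+2k^2(u,v).$$

Both forms are uniformly bounded on $V$, and $\operatorname{Re}b(v,v)=\|v\|_V^2$. For $d=2$ and $\phi\in L^2(\Omega)$, the solutions of $a(u,\cdot)=(\phi,\cdot)$ and $b(\cdot,\zeta)=(\cdot,\phi)$ satisfy

$$\|u\|_V+k^{-1}\|\nabla^2u\|\lesssim\|\phi\|,\qquad k\|\zeta\|_V+\|\nabla^2\zeta\|\lesssim\|\phi\|.\tag{2.1}$$

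The first bound is [14, Proposition 8.1.4]. The second follows from coercivity and $H^2$ regularity of the Neumann problem on a square [15].

Let $V_h$ be the space of continuous piecewise linear functions on the following mesh, and let $I_h$ be nodal interpolation. For $d=2$, each square of side $h$ is cut along its diagonal of direction $(1,-1)$. For $d=3$, each cube is cut into the six Kuhn tetrahedra around its diagonal of direction $(1,-1,1)$. If $D$ is a union of triangles, then

$$\|\nabla v\|_D^2=\sum_{xy}c_{xy}|v(x)-v(y)|^2.\tag{2.2}$$

The sum runs over the axis-parallel mesh edges in $\overline D$, with $c_{xy}=\frac12$ for edges in $\partial D$ and $c_{xy}=1$ otherwise.

## 3 The hybrid Schwarz iteration

Divide $\Omega$ into closed squares or cubes $K_i$ of side $H\le\frac12$, where $H/h$ is a large integer. We consider two choices of subdomains $\Omega_i$ and partitions of unity $\chi_i\in V_h$.

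**(A) Element layers.** Fix $m\ge1$ and weights $1=\omega_0\ge\omega_1\ge\cdots$ with $\omega_s=0$ for $s\ge m$. Let $d_i(x)$ be the least number of mesh edges joining the node $x$ to $K_i$. The subdomain $\Omega_i$ consists of the elements having a vertex with $d_i<m$, and $\chi_i=\omega_{d_i}/\sum_j\omega_{d_j}$ at the nodes. Put

$$\kappa=2\sum_{s=0}^{m-1}\Big(\frac1{1+\omega_{s+1}+\omega_{m-s}}-\frac1{1+\omega_s+\omega_{m-s}}\Big).\tag{3.1}$$

Each summand is at least $(\omega_s-\omega_{s+1})/9$, so $\kappa\ge2/9$. Linear weights give $\kappa=m/(2m-1)$. For $m=1$ we obtain $\kappa=1$ and the smallest subdomains defined in [1].

**(B) Boxes.** Put $m=1$, and let $\Omega_i$ be $K_i$ enlarged within $\Omega$ by $h$ in each coordinate direction. Fix $0<\alpha\le\frac12$ and put $\kappa=2\alpha$. For $d=2$, use the weights of (A), except at the four nodes at distance $h$ from each interior coarse vertex. There replace $\frac12$ by $\frac12-\alpha$ for the southwest and northeast subdomains, and by $\frac12+\alpha$ for the other two. For $d=3$, multiply these planar weights by the multiplicity weights in the third variable.

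### 3.1 The error operator

Let $\Gamma_i=\partial\Omega_i$, $W_i=V_h|_{\Omega_i}$, $W_i^0=W_i\cap H_0^1(\Omega_i)$ and $W=\prod_iW_i$. Define $a_i$ like $a$, with $\Omega_i$ in place of $\Omega$. Let $A$ and $A_i$ be the associated discrete operators, and $\mathcal A=\operatorname{diag}(A_i)$.

**Lemma 3.1.** If $kH\le1$, then $|a_i(w,w)|\gtrsim\|w\|_V^2+k\|w\|_{\Gamma_i}^2$ for all $w\in W_i$.

*Proof.* Apply the divergence theorem to $(x-x_i)|w|^2$, where $x_i$ is the center of $K_i$. With Young's inequality this gives

$$\|w\|^2\le\vartheta\|w\|_{\Gamma_i}^2+\vartheta^2\|\nabla w\|^2,\qquad\vartheta=(H+2mh)/\sqrt d\le0.8H.\tag{3.2}$$

Now add the real and imaginary parts of $a_i(w,w)$. ∎

Let $R_i^T$ be nodal extension by zero, $R_i$ its dual, and $Pw=\sum_iR_i^TI_h(\chi_iw_i)$. The RAS-imp error operator is $E=I-P(A_i^{-1}R_iA)_i$. As in [10], it factors as

$$E=P\mathcal A^{-1}G,\qquad\langle G_iv,\psi\rangle=a_i(v,\psi)-a(v,R_i^T\psi).$$

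Here $G$ maps into $Z=\prod_iZ_i$, where $Z_i$ consists of the antilinear functionals on $W_i$ that vanish on $W_i^0$. We identify these with vectors on the nodes of $\Gamma_i$. The principal part of $G$ is

$$\langle G_i^0v,\psi\rangle=-(\nabla v,\nabla R_i^T\psi)_{\Omega\setminus\Omega_i}.$$

If $Q_0$ is the $a$-Galerkin projection onto a coarse space $V_{h,0}$, the hybrid error operator is

$$T=I-B_{\rm hybrid}A=(I-Q_0)E.$$

### 3.2 A model interface operator

From here until Section 6, $d=2$. Given a length $\eta\le H$, put

$$L=\log(\eta/h),\qquad\tau=(h/\eta)^{1/2},\qquad\mu=2\kappa L/\pi.$$

We assume that $L$ exceeds a large constant. Let $\Sigma$ be the set of points within maximum-norm distance $(m+1)h$ of $\bigcup_i\partial K_i$. Interior coarse vertices are called cross points, and $N_\times$ is their number.

Equip $W_i$ with the norm

$$\|w\|_\eta^2=\|\nabla w\|^2+\sum_x\nu_i(x)|w(x)|^2.$$

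We need two settings.

1. The subdomains are those above, $\nu_i=\tau^2$ at the nodes of $\Gamma_i$, and $\nu_i=0$ elsewhere.
2. The cells $K_i$ are the four quadrants of the plane, $N_\times=1$, and $\nu_i\simeq\tau^4$ at all nodes. All spaces consist of square summable vectors. This setting is used only in Section 6.

Let $\mathcal C$ be the part of $\Omega_i$ within distance $2\eta$ of $\Gamma_i$. On patches of diameter comparable to $\eta$, apply the trace, Poincaré and discrete Sobolev inequalities [12, Chapter 4]. In both settings they give

$$\tau|w|_\Sigma+\eta^{-1}\|w\|_{\mathcal C}+L^{-1/2}\max_{\mathcal C}|w|\lesssim\|w\|_\eta\lesssim\|\nabla w\|+\eta^{-1}\|w\|,\qquad w\in W_i.\tag{3.3}$$

Let $\|\cdot\|_*$ be the dual norm of $\|\cdot\|_\eta$, and $Y:Z\to W$ the Riesz map. Our model operator on $(Z,\|\cdot\|_*)$ is

$$S^\circ=G^0PY.$$

Call a node of $\Gamma_i\setminus\partial\Omega$ *regular* if its maximum-norm distance from every coarse vertex exceeds $(m+1)h$. At a cross point, let $M_{ij}$ be the sum of the entries of $G_i^0\chi_j$ over the nearby nodes that are not regular.

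**Lemma 3.2 (Cross-point matrix).** The matrix $M$ has eigenvalues $\kappa,-\kappa,0,0$.

*Proof.* Use $h$ as the unit of length and place the cross point at the origin. By (2.2), $M_{ij}$ is the sum of the increments of $\chi_j$ along the axis-parallel edges that leave $\overline\Omega_i$. The contributions of edges along $\Gamma_i$ cancel.

In case (A),

$$d_{SW}=x_++y_+,\quad d_{NE}=x_-+y_-,\quad d_{NW}=\max(x_+,y_-),\quad d_{SE}=\max(x_-,y_+).$$

Thus the corners of $\Omega_{SW}$ and $\Omega_{NE}$ are cut diagonally, while the other two corners are square. The weights are independent of $x$ on $x\ge m$ and on $x\le-m$, and likewise in $y$. Hence only the cuts contribute.

On and beyond the cut $x+y=m$, $x,y\ge0$, we have $\chi_{SW}=0$ and $\chi_{NE}=(1+\omega_x+\omega_y)^{-1}$. Summing the increments of $\chi_{NE}$ gives (3.1). The remaining entries follow from symmetry and $\sum_j\chi_j=1$.

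In case (B), only the edges leading outward from the four modified nodes contribute. In the order SW, NE, NW, SE we obtain

$$M_{(A)}=\frac\kappa2\begin{pmatrix}0&2&-1&-1\\2&0&-1&-1\\0&0&0&0\\0&0&0&0\end{pmatrix},\qquad M_{(B)}=\frac\kappa2\begin{pmatrix}0&2&-1&-1\\2&0&-1&-1\\1&1&0&-2\\1&1&-2&0\end{pmatrix}.$$

Both have characteristic polynomial $\lambda^2(\lambda^2-\kappa^2)$. ∎

We now define three operators.

- Reflection across a coarse edge pairs each regular node $x\in\Gamma_i$ with a regular node $x'\in\Gamma_j$. Put $(Jg)_i(x)=-g_j(x')$, and let $Jg$ vanish at all other nodes.
- For each cross point $c$ and adjacent subdomain $i$, fix a nonregular node $p_{c,i}\in\Gamma_i$ near $c$. The map $U:\mathbb C^{4N_\times}\to Z$ places its coefficients at these nodes.
- Put $(\Phi g)_{c,i}=\sum_jM_{ij}(Yg)_j(c)$.

Then $J^3=J$ and $JU=0$. Let $\mathbf M$ be the block diagonal matrix with one block $M$ for each cross point.

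**Lemma 3.3 (Splitting).** We have $\|J\|\lesssim L$ and

$$\|U\|+\|\Phi\|+\|S^\circ-J-U\Phi\|+\big\|\Phi U-\tfrac2\pi L\,\mathbf M\big\|\lesssim\sqrt L.$$

*Proof.* The bounds for $U$ and $\Phi$ follow from (3.3). We again use lattice units.

*Regular nodes.* Let $w=Yg$, and let $x=0$ be a coarse edge with $K_i$ on its left and $K_j$ on its right. Write $\Delta_y$ for the second difference in $y$. At a regular node,

$$(G_i^0Pw)(m,y)=w_j(m+1,y)-w_j(m,y)+\tfrac12\Delta_yw_j(m,y).$$

Adding the equations for $w_j$ at the nodes $(s,y)$ with $|s|\le m$ yields

$$(G_i^0Pw)(m,y)=-g_j(-m,y)+\sum_{|s|\le m}(\nu_jw_j)(s,y)-{\sum_{|s|\le m}}''\Delta_yw_j(s,y),$$

where $\sum''$ halves the two end terms. The first term is $Jg$.

Test the other two terms with $\psi\in W_i$. The second is $O(\|w_j\|_\eta\|\psi\|_\eta)$, by (3.3) and $\nu_j\lesssim\tau^2$. Summation by parts bounds the third by $C\|\nabla w_j\|(\|\nabla\psi\|+\max_{\Gamma_i}|\psi|)$, which is $O(\sqrt L\,\|w_j\|_\eta\|\psi\|_\eta)$.

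*Other nodes.* Near a coarse vertex $c$ there are $O(1)$ nonregular nodes. There replace each $w_j$ by $w_j(c)$, and $\psi$ by its value at one of these nodes. Each error is a product of a local gradient norm and a nodal value, so (3.3) bounds it by $C\sqrt L$ times the local norms. At a cross point, what remains is $U\Phi g$. At a vertex on $\partial\Omega$ nothing remains, because $G_i^0\chi_j=0$ there. This proves the bound for $S^\circ-J-U\Phi$.

*The norm of $J$.* On one side of $\Omega_j$, let $t$ be the distance to the side. Let $s$ be the minimum of $\eta$ and the distance along the side to the nearest nonregular row. Define the nodal cutoff $\theta=(1-t/s)_+$ in regular rows, and $\theta=0$ elsewhere. It equals $1$ at the regular nodes of this side and $0$ at all other nodes of $\Gamma_j$.

The differences of $\theta$ are $O(1/s)$ and are supported in $t\le s+1$. Its energy in the rows with $s<\eta$ is therefore $O(L)$. If $\psi'$ is the nodal reflection of $\psi\in W_i$, then (2.2) and (3.3) give

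$$\|I_h(\theta\psi')\|_\eta^2\lesssim\|\nabla\psi\|^2+\eta^{-2}\|\psi\|_{\mathcal C}^2+L\max_{\mathcal C}|\psi|^2\lesssim L^2\|\psi\|_\eta^2.$$

Duality gives $\|J\|\lesssim L$.

*The product $\Phi U$.* Fix $i$, and let $c$ range over the corners of $K_i$. We claim that

$$\sup_{\psi\in W_i}\frac{|\sum_c\beta_c\overline{\psi(c)}|}{\|\psi\|_\eta}=\big(\sqrt{2L/\pi}+O(1)\big)|\beta|.\tag{3.4}$$

Let $\psi_r$ be the mean of $\psi$ over the quarter circle in $K_i$ with center $c$ and radius $r$. Then $|\psi(c)-\psi_h|+|\psi_{\eta/4}|\lesssim\|\psi\|_\eta$. The Cauchy–Schwarz inequality in polar coordinates bounds $|\psi_h-\psi_{\eta/4}|$ by $\sqrt{2L/\pi}$ times the norm of $\nabla\psi$ on the quarter disc. These discs are disjoint, which proves the upper bound.

For the lower bound take

$$\psi=\sum_c\beta_cI_h\log_+\frac{\eta}{4\max(|x-c|,h)}.$$

It satisfies $\psi(c)=(L-\log4)\beta_c$ and $\|\psi\|_\eta\le(\sqrt{\pi L/2}+O(1))|\beta|$. This proves (3.4).

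By (3.4), the Gram matrix of the corner evaluations is $\frac2\pi L\,I+O(\sqrt L)$. The evaluations at $c$ and $p_{c,i}$ differ by $O(1)$ in the dual norm. Hence the map $\beta\mapsto((YU\beta)_i(c))_{c,i}$ is also $\frac2\pi L\,I+O(\sqrt L)$. Multiplying by $\mathbf M$ finishes the proof. ∎

Our bound for $J$ is as large as the eigenvalues we seek, so $J$ cannot be treated as a perturbation. We use $J^3=J$ instead.

**Proposition 3.1 (Unstable eigenvalues).** For every $C_1$ there are $C_2$ and $L_0$ with the following property. Let $L\ge L_0$ and $\|S-S^\circ\|\le C_1\sqrt L$. Then the spectrum of $S$ in $|\lambda|\ge\mu/2$ consists of $N_\times$ eigenvalues in each of the two discs $|\lambda\mp\mu|<C_2\sqrt L$, counted with algebraic multiplicity.

*Proof.* Let $|\lambda|\ge\mu/2$ and $\operatorname{dist}(\lambda,\{\pm\mu\})\ge C_2\sqrt L$. Since $J^3=J$,

$$(\lambda-J)^{-1}=\frac1\lambda+\frac{\lambda J+J^2}{\lambda(\lambda^2-1)},$$

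and this has norm $O(1/L)$. Since $JU=0$,

$$(\lambda-J-U\Phi)^{-1}=\big(I+U(\lambda-\Phi U)^{-1}\Phi\big)(\lambda-J)^{-1}.$$

The eigenvalues $\pm\kappa$ of $M$ are simple. By scaling, the resolvent of $\frac2\pi L\mathbf M$ at $\lambda$ is $O(1/(C_2\sqrt L))$. For large $C_2$, Lemma 3.3 gives the same bound for the resolvent of $\Phi U$. Therefore

$$\|(\lambda-J-U\Phi)^{-1}\|\lesssim L^{-1}+(C_2\sqrt L)^{-1}.$$

Choose $C_2$ and then $L_0$ large. By a Neumann series, $\lambda$ stays in the resolvent set along the segment from $J+U\Phi$ to $S$. The ranks of the Riesz projections for the two discs are constant along this segment.

The range of $U$ is invariant under $J+U\Phi$, which acts there as $\Phi U$ and on the quotient as $J$. So we only need to count the eigenvalues of $\Phi U$. A second homotopy, from $\Phi U$ to $\frac2\pi L\mathbf M$, gives $N_\times$ in each disc. ∎

## 4 The edge multiscale coarse space

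Assume $kH\le1$, put $\eta=2^{-\ell}H$, and use setting 1 of Section 3.2.

### 4.1 Construction and local estimates

Divide each side of the bounding rectangle of $\Omega_i$ into $2^\ell$ equal pieces. The edge space $V_{i,\ell}$ consists of the continuous piecewise linear functions on this partition, sampled at the nodes of $\Gamma_i$. Along a cut corner we interpolate linearly between its endpoints, a convention that is needed only for $m\ge2$. Put

$$X_i^\partial=\{w\in W_i:\ w|_{\Gamma_i}\in V_{i,\ell},\ a_i(w,\psi)=0\ \ \forall\psi\in W_i^0\}.$$

Let $X_i$ be $X_i^\partial$, as in [2], or its enlargement by the bubble function, as in [1]. The bubble is the $v^i\in W_i^0$ with $a_i(v^i,\psi)=-(1,\psi)$ on $W_i^0$. All our statements hold for both choices.

Put $X=\prod X_i$, $X^\partial=\prod X_i^\partial$ and $V_{h,0}=PX$. Let $\Pi_0$ be the $b$-Galerkin projection onto $V_{h,0}$.

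**Lemma 4.1 (Boundary regularity).** Let $w\in W_i$, and let $\partial_t$ be the tangential derivative.

(a) If $(\nabla w,\nabla\psi)=(f,\psi)$ on $W_i^0$, then $h^{-1/2}\|\nabla w\|_\Sigma\lesssim\|\partial_tw\|_{\Gamma_i}+H^{1/2}\|f\|$.

(b) If $(\nabla w,\nabla\psi)=(f,\psi)+(q,\psi)_{\Gamma_i}$ on $W_i$, then $\|\partial_tw\|_{\Gamma_i}\lesssim\|q\|_{\Gamma_i}+H^{1/2}\|f\|$.

(c) If $a_i(w,\psi)=(f,\psi)$ on $W_i^0$, then

$$\|w\|_\eta+\tau^{-1}\|\nabla w\|_\Sigma\lesssim\eta^{-1/2}\|w\|_{\Gamma_i}+\eta^{1/2}\|\partial_tw\|_{\Gamma_i}+H\|f\|.$$

*Proof.* Scale so that $H=1$. The convex domains $D=\Omega_i$ have uniformly bounded Lipschitz character. For $u\in H^1(D)$ with $-\Delta u=f\in L^2(D)$, the $L^2$ Neumann and regularity theorems [16, 17, 18] give

$$|\nabla u|_{H^{1/2}(D)}+\sup_{t>0}t^{-1/2}\|\nabla u\|_{\{\operatorname{dist}(\cdot,\partial D)<t\}}\lesssim\|f\|+\min\{\|\partial_nu\|_{\partial D},\|\partial_tu\|_{\partial D}\}.$$

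Here one first subtracts the Newtonian potential of $f$. The strip bound then follows from the $L^2$ bound on the nontangential maximal function of the gradient.

In (a) and (b), $w$ is the Ritz approximation of such a $u$, with Dirichlet data $w|_{\Gamma_i}$ or Neumann data $q$. Scott–Zhang interpolation [19] gives $\|\nabla(u-w)\|\lesssim h^{1/2}|\nabla u|_{H^{1/2}}$. This proves (a). It also proves (b), since $\|\partial_tw\|_{\Gamma_i}\lesssim h^{-1/2}\|\nabla w\|_\Sigma$.

In (c), the first two terms on the right bound the $H^{1/2}$ norm of the trace, and hence the norm of its discrete harmonic extension. Lemma 3.1 on $W_i^0$ then bounds $\|w\|_\eta$. Finally apply (a) with source $f+k^2w$. ∎

For $w\in W$, let $[w]$ be the vector of the jumps $w_i-w_j$ at the nodes of all interior coarse edges, endpoints included. Let $|[w]|_\times$ be the norm of its entries within distance $(m+2)h$ of a coarse vertex. Define

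$$\|w\|_{\rm br}=\|w\|_V+\tau|[w]|,\qquad\|w\|_\sharp=\|w\|_{\rm br}+\tau^{-1}\|\nabla w\|_\Sigma.$$

By (3.2) and (3.3), $\|w\|_{\rm br}\lesssim\|w\|_\eta$.

Outside $\Sigma$, the function $Pw$ coincides locally with one $w_i$. For an axis-parallel edge $xy$ in $\Sigma$, let $\pi$ be the coarse vertex within maximum-norm distance $(m+2)h$ of $x$ if there is one. Otherwise let $\pi$ be the node of $\bigcup_i\partial K_i$ nearest to $x$. Then

$$Pw(x)-Pw(y)=\sum_j(\chi_j(x)-\chi_j(y))\,w_j(\pi)+e_{xy},\qquad\sum_{xy}|e_{xy}|^2\lesssim\|\nabla w\|_\Sigma^2.\tag{4.1}$$

The sum over $j$ is a bounded combination of jumps at $\pi$. Away from the vertices it vanishes on edges parallel to the coarse edge. On transversal edges it equals $[w](\pi)$ times an increment of a fixed profile that rises from $0$ to $1$. Consecutive jumps differ by nodal differences of $w$ in $\Sigma$, which controls the jumps near the vertices. Consequently,

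$$\|\nabla Pw\|_\Sigma\lesssim\|\nabla w\|_\Sigma+|[w]|,\qquad|[w]|\lesssim\|\nabla Pw\|_\Sigma+\|\nabla w\|_\Sigma.\tag{4.2}$$

We also use the strip inequality at scale $\eta$, and the bound $\max|\gamma_s|^2\le n^{-1}|\gamma|^2+2|\gamma||D\gamma|$ for a sequence $\gamma$ of length $n$ with differences $D\gamma$. They give

$$k\|w\|_\Sigma\lesssim\tau\|w\|_V,\qquad|[w]|_\times^2\lesssim\tau^2|[w]|^2+|[w]|\,\|\nabla w\|_\Sigma.\tag{4.3}$$

**Lemma 4.2 (Assembly).** For all $w\in W$,

$$k\|Pw\|+k^{1/2}\|Pw\|_{\partial\Omega}+\|(G-G^0)Pw\|_*\lesssim\|w\|_{\rm br},\qquad\|GPw\|_*\lesssim\sqrt L\,\|w\|_\sharp.$$

For $w\in X$ we also have $\|w\|_\sharp+|[w]|\lesssim\|Pw\|_V$.

*Proof.* Clearly $\|Pw\|\lesssim\|w\|$. For $v=Pw$ use $\|v\|_{\partial\Omega}^2\lesssim\|v\|^2+\int|v||\nabla v|$. By (4.2) and (4.3), the integral over $\Sigma$ is at most $C(\tau/k)\tau^{-1}\|w\|_{\rm br}^2$. This gives the boundary estimate.

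Next, $|\langle(G-G^0)v,\psi\rangle|\lesssim kh|v|_\Sigma|\psi|_\Gamma\lesssim k\|w\|_\Sigma\,\tau^{-1}\|\psi\|_\eta$, and (4.3) applies.

At regular nodes, $G^0Pw$ has Euclidean norm $O(\|\nabla w\|_\Sigma)$, so this part has dual norm $O(\|w\|_\sharp)$. At the other nodes its Euclidean norm is $O(\|\nabla w\|_\Sigma+|[w]|_\times)=O(\|w\|_\sharp)$. By (3.3), this part has dual norm $O(\sqrt L\|w\|_\sharp)$.

Now let $w\in X$. The trace and Poincaré inequalities next to each linear piece give $\|\partial_tw_i\|_{\Gamma_i}\lesssim\eta^{-1/2}\|\nabla w_i\|$. Lemma 4.1(a) applies with $f=k^2w_i+\beta$ for a constant $\beta$. Testing with a bump of width $H$ shows that $H\|f\|\lesssim\|w_i\|_V$. Therefore

$$\|\nabla w\|_\Sigma+k\|w\|_\Sigma\lesssim\tau\|w\|_V.$$

Since $\tau$ is small, most of the norm of $w$ lies outside $\Sigma$, and so $\|w\|_V\lesssim\|Pw\|_V$. The jumps are bounded by (4.2). ∎

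### 4.2 Projection and approximation

The norm $\|Pz\|_V$ can be as large as $\tau^{-1}\|z\|_\eta$. The next lemma avoids this loss.

**Lemma 4.3 (Elliptic projection).** For every $z\in W$ there is $z_0\in X$ with $\Pi_0Pz=Pz_0$ and $\|z_0\|_\sharp\lesssim\|z\|_\eta$.

*Proof.* Let $w\in X$. Lemma 4.2 and (4.3) give

$$|[w]|+\tau^{-1}\|\nabla w\|_\Sigma+\tau^{-1/2}|[w]|_\times\lesssim\|Pw\|_V,$$

while (3.3) gives $\tau|[z]|+L^{-1/2}|[z]|_\times\lesssim\|z\|_\eta$. Insert (4.1) for $z$ and $w$ into (2.2). Since $\tau L\lesssim1$, and Lemma 4.2 handles the lower order terms, we obtain

$$b(Pz,Pw)=\sigma\langle[z],[w]\rangle+O(\|z\|_\eta\|Pw\|_V).\tag{4.4}$$

Here the product of the jumps is Euclidean, and $\sigma$ is the sum of the squared increments of the transversal profile.

For $w\in X$, let $\hat w_i$ be the function on $\partial K_i$ that is linear on pieces of length $\eta$ and has the same breakpoint values as the edge datum of $w_i$. Corresponding breakpoints are $O(h)$ apart, so

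$$|[w]-[\hat w]|\lesssim\|\nabla w\|_\Sigma.$$

Let $\gamma$ be the Euclidean projection of $[z]$ onto $\{[\hat w]:w\in X\}$. Choose $z'\in X^\partial$ with $[\hat z']=\gamma$, such that at each breakpoint the values from the adjacent subdomains sum to zero. These values have Euclidean norm $O(\tau|\gamma|)=O(\|z\|_\eta)$. Lemma 4.1(c) gives $\|z'\|_\eta+\|z'\|_\sharp\lesssim\|z\|_\eta$. Moreover,

$$\langle[z-z'],[w]\rangle=\langle[z]-\gamma,[w]-[\hat w]\rangle+\langle[\hat z']-[z'],[w]\rangle=O(\|z\|_\eta\|Pw\|_V).$$

Apply (4.4) to $z-z'$. By coercivity, $\Pi_0P(z-z')=Pz''$ with $z''\in X$ and $\|Pz''\|_V\lesssim\|z\|_\eta$. Lemma 4.2 shows that $z_0=z'+z''$ has the required bound. ∎

**Lemma 4.4 (Approximation).** Let $u\in H^2(\Omega)$, $\phi=-\Delta u-k^2u$ and $\mathcal E(u)=\eta\|\nabla^2u\|+H\|\phi\|$. There is $w\in X^\partial$, depending linearly on $u$, such that

$$\|u-Pw\|_V\lesssim\mathcal E(u),\qquad|b(Pz,u-Pw)|\lesssim\|z\|_{\rm br}\,\mathcal E(u)\quad\forall z\in W.$$

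If $a(u,\cdot)=(\phi,\cdot)$ on $V$, then also $\|GPw-\mathcal Aw\|_*\lesssim\mathcal E(u)$.

*Proof.* Extend $u$ beyond $\Omega$ with control of $\nabla^2u$, and mollify it at scale $\eta$ with a radial kernel to obtain $u_\eta$. Interpolate $u_\eta$ bilinearly on the $2^\ell\times2^\ell$ grid of the bounding rectangle of $\Omega_i$. Let $t_i\in W_i$ be the nodal interpolant of the result, made linear along the cuts. Its trace lies in $V_{i,\ell}$, and the construction reproduces affine functions.

On each patch of diameter $O(\eta)$, subtract the best affine approximation of $u$. Then $\sup|\nabla u_\eta|$ and $\sup|\nabla t_i|$ are bounded by the local $L^2$ norm of $\nabla^2u$. On a coarse edge, $t_i$ and $t_j$ both differ by $O(h\sup|\nabla u_\eta|)$ from the interpolant of $u_\eta$ on the global grid of size $\eta$. Summing over the patches gives, with $\epsilon=I_hu-t$,

$$\eta^{-1/2}\|\epsilon\|_\Gamma+\eta^{1/2}\|\partial_t\epsilon\|_\Gamma+\tau^{-1}\|\nabla\epsilon\|_\Sigma+\tau^{-1}|[t]|\lesssim\eta\|\nabla^2u\|.$$

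Let $w_i\in X_i^\partial$ have the trace of $t_i$. Let $y_i\in W_i^0$ solve $a_i(y_i,\cdot)=a_i(I_hu-u,\cdot)$ on $W_i^0$, so that $\|\nabla y\|\lesssim h\|\nabla^2u\|$. Lemma 4.1(c) applies to $I_hu-w_i-y_i$ with $f=\phi$, and yields

$$\|I_hu-w\|_V+\tau^{-1}\|\nabla(I_hu-w)\|_\Sigma\lesssim\mathcal E(u).\tag{4.5}$$

Since $w_i-t_i$ vanishes on $\Gamma_i$, we have $|[w]|\lesssim|[t]|+\|\nabla(w-t)\|_\Sigma\lesssim\tau\mathcal E(u)$. Apply (4.2) to $I_hu-w$, using $I_hu-Pw=P(I_hu-w)$. This gives

$$\|u-Pw\|_V+\tau^{-1}\|\nabla(u-Pw)\|_\Sigma\lesssim\mathcal E(u).\tag{4.6}$$

The bound for $b$ follows from (4.6), Lemma 4.2 and $\|\nabla Pz\|_\Sigma\lesssim\tau^{-1}\|z\|_{\rm br}$.

For the last assertion, write

$$\langle G_iPw-A_iw_i,\psi\rangle=a_i(Pw-w_i,\psi)-a(Pw-u,R_i^T\psi)-(\phi,R_i^T\psi).$$

The left side depends only on the trace of $\psi$. So it suffices to take $\psi$ vanishing at interior nodes, with $|\psi|_{\Gamma_i}\le\tau^{-1}$. Then $R_i^T\psi$ is supported in $\Sigma$. Its gradient norm is $O(\tau^{-1})$, its $L^2$ norm is $O(\eta)$, and its boundary norms are $O(\eta^{1/2})$. Now use (4.5), (4.6) and the trace inequality $k\eta^{1/2}\|v\|_{\Gamma_i}\lesssim\|v\|_V$, and sum over $i$. ∎

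## 5 Divergence analysis

We show that the two-level iteration has the same nonzero spectrum as an operator close to $S^\circ$. Throughout this section we assume

$$(kH)^2+2^{-\ell}k^3H^2=k^2H(H+k\eta)\le c_0,\tag{5.1}$$

where $c_0$ is a sufficiently small constant.

**Lemma 5.1 (Coarse problem).** If $z\in W$ and $\Pi_0Pz=0$, then $\|Pz\|\lesssim H\|z\|_{\rm br}$. For every $f\in L^2(\Omega)$, the problem $a(v_0,\cdot)=(f,\cdot)$ on $V_{h,0}$ has a unique solution $v_0\in V_{h,0}$. It has the form $v_0=\Pi_0u$, where $a(u,\cdot)=(\phi,\cdot)$ on $V$, $\phi$ depends linearly on $f$, and $\|\phi\|\le2\|f\|$.

*Proof.* Let $\Pi_0r=0$, and let $\zeta$ solve $b(\cdot,\zeta)=(\cdot,r)$. By (2.1), $\mathcal E(\zeta)\lesssim H\|r\|$. With the approximation $Pw$ of $\zeta$ from Lemma 4.4, we have $\|r\|^2=b(r,\zeta-Pw)$. Hence $\|r\|\lesssim H\|r\|_V$, and $\|r\|\lesssim H\|z\|_{\rm br}$ when $r=Pz$.

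If $a(u,\cdot)=(\phi,\cdot)$, then on $V_{h,0}$

$$a(\Pi_0u,\cdot)=\big(\phi+2k^2(u-\Pi_0u),\cdot\big).$$

The first paragraph, Céa's lemma, Lemma 4.4 and (2.1) give

$$2k^2\|u-\Pi_0u\|\lesssim k^2H\,\mathcal E(u)\lesssim k^2H(H+k\eta)\|\phi\|.$$

For small $c_0$, the map $\phi\mapsto\phi+2k^2(u-\Pi_0u)$ therefore has an inverse of norm at most $2$. So the finite-dimensional coarse problem is solvable for every right-hand side, and hence uniquely solvable. ∎

**Lemma 5.2 (Local solves).** For $g\in Z$ we can write $\mathcal A^{-1}g=Yg+s+w$, with $w\in X^\partial$ and $\|s\|_\eta+\|s\|_\sharp\lesssim\|g\|_*$.

*Proof.* Work on one subdomain with $\|g\|_*=1$. Put $e=A_i^{-1}g$, $z=Yg$ and $y=e-z$. The functional $\psi\mapsto\tau^2\sum_{x\in\Gamma_i}z(x)\overline{\psi(x)}$ equals $(q,\psi)_{\Gamma_i}$ with $\|q\|_{\Gamma_i}\lesssim\eta^{-1/2}$. Also $\|z\|\lesssim H$ by (3.2). We have

$$a_i(y,\psi)=(q-\mathrm ikz,\psi)_{\Gamma_i}+k^2(z,\psi).$$

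Lemma 3.1 gives $\|y\|_V+k^{1/2}\|y\|_{\Gamma_i}\lesssim(k\eta)^{-1/2}$. It follows that $k\|e\|_{\Gamma_i}+H^{1/2}k^2\|e\|\lesssim\eta^{-1/2}$. Since

$$(\nabla y,\nabla\psi)=(q-\mathrm ike,\psi)_{\Gamma_i}+(k^2e,\psi),$$

Lemma 4.1(b) yields $\|\partial_ty\|_{\Gamma_i}\lesssim\eta^{-1/2}$.

Let $w\in X_i^\partial$ interpolate the trace of $y$ at the breakpoints. At a missing corner, use the value at an endpoint of the cut. Then $s=y-w$ satisfies $\|s\|_{\Gamma_i}+\eta\|\partial_ts\|_{\Gamma_i}\lesssim\eta^{1/2}$. Lemma 4.1(c) with $f=k^2z$ completes the proof. ∎

**Proposition 5.1 (Reduction to the model).** There is an operator $S'$ on $Z$ with $\|S'-S^\circ\|\lesssim\sqrt L$ that has the same nonzero eigenvalues as $T$, with the same algebraic multiplicities.

*Proof.* The operator $T=(I-Q_0)P\mathcal A^{-1}G$ has the same nonzero eigenvalues as

$$S=G(I-Q_0)P\mathcal A^{-1}.$$

For $g\in Z$ put $r=(I-\Pi_0)P\mathcal A^{-1}g$. Lemmas 5.2, 4.3 and 5.1 give, in turn,

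$$r=P(Yg+s'),\qquad\|s'\|_\sharp\lesssim\|g\|_*,\qquad\|r\|\lesssim H\|g\|_*.$$

We have $(I-Q_0)P\mathcal A^{-1}g=r+v_0$, where $v_0=-Q_0r$ solves the coarse problem with $f=2k^2r$. By Lemma 5.1, (2.1) and (5.1), $v_0=\Pi_0u$ with

$$\mathcal E(u)\lesssim(H+k\eta)k^2H\|g\|_*\lesssim\|g\|_*.$$

Take $w\in X^\partial$ from Lemma 4.4, and write $v_0=Pw+Pw'$ with $w'\in X$. Céa's lemma and Lemma 4.2 give $\|w'\|_\sharp\lesssim\|g\|_*$. Now

$$Sg=S^\circ g+(G-G^0)PYg+GP(s'+w')+(GPw-\mathcal Aw)+\mathcal Aw.$$

By Lemmas 4.2 and 4.4, the three middle terms are $O(\sqrt L\|g\|_*)$. Since $w$ depends linearly on $g$, the formula $S'g=Sg-\mathcal Aw$ defines an operator with the stated bound.

The term $\mathcal Aw$ may be large, but it lies in $Z_0=\mathcal AX^\partial$. For $g\in Z_0$ we have $r=0$, and so $Sg=S'g=0$. Thus $S$ and $S'$ vanish on $Z_0$ and induce the same map on $Z/Z_0$. They therefore have the same characteristic polynomial. ∎

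Propositions 3.1 and 5.1 together give the planar result.

**Theorem 5.1 (Spectral radius of EMs-HS).** Let $d=2$ and use decomposition (A) or (B). There are $c_0,C,L_0>0$, independent of $k,H,h,\ell$, with the following property. Assume (5.1) and $L=\log(2^{-\ell}H/h)\ge L_0$. Then the local and coarse problems are uniquely solvable. The operator $T$ has exactly $(H^{-1}-1)^2$ eigenvalues within $C\sqrt L$ of each of $\pm2\kappa L/\pi$, and all its other eigenvalues have modulus less than $\kappa L/\pi$. In particular,

$$\Big|\rho(T)-\frac{2\kappa}\pi L\Big|\le C\sqrt L\qquad\text{and}\qquad\rho(T)>1.$$

**Remark 5.1 (Sharpness of the level).** Proposition 5.1 of [1] assumes $k^2h\le C_0$ and $kH^2\lesssim\delta$. For $\delta\simeq h$ these give $k^3H^2\lesssim C_0$, so (5.1) holds at every level when $C_0$ is small. Convergence for all initial guesses then requires

$$\ell\ge\log_2(H/h)-O(1).$$

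Conversely, if all discrete traces are admitted as edge data, the range of $E$ lies in $V_{h,0}$, and $T=0$ whenever it is defined. So the required number of edge functions is, up to a constant, the number that turns the method into a direct solver.

**Remark 5.2 (Damping).** The operator $B_{\rm hybrid}A=I-T$ has eigenvalues near both $1-\mu$ and $1+\mu$. Hence no real relaxation parameter restores convergence.

## 6 Arbitrary coarse corrections in three dimensions

In three dimensions, cross points become edges, and each edge carries about $H/h$ unstable wave packets. We use them to treat all coarse spaces at once. If $\dim V_{h,0}=r$, then $T=E+F$ with $\operatorname{rank}F\le r$. The same holds for Petrov–Galerkin corrections and for any modification of the coarse matrix.

**Theorem 6.1.** Let $d=3$ and $kH\le1$, and use decomposition (A) or (B). For every $\Lambda>1$ there is $c>0$, independent of $k,H,h,r$, with the following property. Suppose $H/h\ge1/c$ and

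$$1\le n\le c\min\Big\{\frac1{rH^2h},\ \frac{(H/h)^{1/2}}{\log(1/(kh))}\Big\}.$$

Then, for all operators $F_1,\dots,F_n$ on $V_h$ of rank at most $r$,

$$\|(E+F_n)\cdots(E+F_1)\|\ge c\Lambda^n$$

in the Euclidean norm of nodal values. In the norm $\|\cdot\|_V$ the lower bound is $c\,kh\,\Lambda^n$.

*Proof.* Constants may depend on $\Lambda$. We use lattice units, divide all matrices by $h$, and put $t=kh\le h/H$.

*Step 1: four infinite wedges.* Near the midpoint of an interior vertical coarse edge, the subdomains and weights are the planar ones extended in the vertical variable $z$. Let $E_\infty$ be the RAS-imp error operator for the four corresponding infinite wedges. We only apply it at vertical frequencies $\xi$ near a value $\xi_0$ chosen below. There the Fourier transform in $z$ reduces it to operators $\hat E(\xi,t)$ on $\ell^2(\mathbb Z^2)$.

A Kuhn tetrahedron contributes to the energy $\frac16$ of the squared differences along its three axis-parallel edges. So at $t=0$ the transformed local form is the planar form (2.2) plus the nodal weights

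$$\nu_i(x)=4\sin^2(\xi/2)\cdot\tfrac16\,\#\{\text{triangles of the planar subdomain containing }x\}.$$

This is setting 2 of Section 3.2, with $\tau^2=2\sin(\xi/2)$. We obtain $\hat E(\xi,0)=PY(G^0+G')$, where $G'$ multiplies boundary values by factors $O(\tau^4)$. By (3.3), $\|G'PY\|\lesssim\tau^2$.

The nonzero spectrum of $\hat E(\xi,0)$ is that of $S^\circ+G'PY$. Fix $\xi_0>0$ so small that Proposition 3.1 applies and $\mu/2\ge\Lambda$. Then $\hat E(\xi_0,0)$ has spectrum outside the circle $|\lambda|=\mu/2$ and none on it.

The local matrices have finite range, are entire in $\xi$ and polynomial in $t$, and are invertible at $(\xi_0,0)$. By a Neumann series, their inverses and $\hat E$ are analytic and uniformly bounded for complex $\xi$ near $\xi_0$ and small $t$. The same holds in $\ell^2$ with weight $e^{\varepsilon|x|}$, for a small fixed $\varepsilon>0$.

Let $\mathcal P(\xi,t)$ be the Riesz projection for the spectrum outside the circle. Choose a finitely supported $v_*$ with $\mathcal P(\xi_0,0)v_*\ne0$. Integration over the boundary of a large annulus with inner radius $\mu/2$ gives

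$$\mathcal Pv_*=\frac1{2\pi\mathrm i}\oint\lambda^{-n}(\lambda-\hat E)^{-1}\hat E^nv_*\,d\lambda.$$

By continuity, there is a fixed interval $\mathcal I$ around $\xi_0$ such that, for small $t$,

$$|\hat E(\xi,t)^nv_*|\gtrsim\Lambda^n,\qquad\xi\in\mathcal I,\quad n\ge0.\tag{6.1}$$

*Step 2: wave packets.* Fix an integer $p$ and a cutoff $\varphi$ supported in $\mathcal I$. We require $\varphi=1$ on an interval of length $2\pi/p$, and $|\varphi^{(s)}|\le C^{s+1}(s!)^2$ for all $s$. For each interior vertical coarse edge $e$, define $u_e$ by

$$\hat u_e(\xi)=\varphi(\xi)\sum_j\beta_{e,j}e^{-\mathrm ijp\xi}\,v_*,$$

where the heights $jp$ lie in the middle third of $e$. There are $\gtrsim H^{-3}$ such edges, so the coefficient vector $\beta$ has $\gtrsim(H^2h)^{-1}$ entries. Plancherel's theorem and (6.1) give

$$|u_e|\lesssim|\beta_e|,\qquad|E_\infty^nu_e|\gtrsim\Lambda^n|\beta_e|.$$

By Cauchy's estimates, the $s$-th derivative of $\varphi\hat E^nv_*$ has weighted norm at most $C^{n+s+1}(s!)^2$. Integrate by parts in $\xi$ and optimize over $s$. This bounds the $n$-th iterate of the packet centered at height $jp$ by

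$$C^{n+1}\exp\big(-\varepsilon|x|-c'|z-jp|^{1/2}\big).$$

The same bound holds for its four local solutions.

Let $\zeta_e$ be the nodal indicator function of the cube of side $H/2$ centered at the midpoint of $e$. These cubes are disjoint. Near each of them, the true subdomains, weights and matrices agree with those of the wedges. Outside the cube, $E_\infty^nu_e$ and its local solutions have norm at most $C^{n+1}e^{-c''\sqrt{H/h}}|\beta_e|$. Hence the truncated local solutions satisfy the true local equations up to residuals of this size.

By Lemma 3.1, the inverses of the true local matrices have norm $O(t^{-2})$, and so does $E$. Put $u^{(n)}=\sum_e\zeta_eE_\infty^nu_e\in V_h$. Then

$$|Eu^{(n)}-u^{(n+1)}|\le t^{-2}C^{n+1}e^{-c''\sqrt{H/h}}|\beta|,$$

and telescoping gives

$$|E^nu^{(0)}-u^{(n)}|\le(Ct^{-2})^{n+1}e^{-c''\sqrt{H/h}}|\beta|.$$

The second restriction on $n$ makes this error and the truncation errors negligible. Thus, for every $\beta$,

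$$|u^{(0)}|\lesssim|\beta|,\qquad|E^nu^{(0)}|\gtrsim\Lambda^n|\beta|.\tag{6.2}$$

*Step 3: counting dimensions.* The operator $(E+F_n)\cdots(E+F_1)-E^n$ has rank at most $nr$. By the first restriction on $n$, it annihilates $u^{(0)}$ for some $\beta\ne0$. Now (6.2) proves the Euclidean bound. The bound in $\|\cdot\|_V$ follows from $kh^{3/2}|v|\lesssim\|v\|_V\lesssim h^{1/2}|v|$. ∎

**Remark 6.1 (The two extreme cases).** Take $H=k^{-1}$ and $h\simeq k^{-3/2}$, as in Setting A of [1], and let $k$ be large. If $r=O(k^3)$, then $n\simeq k^{1/4}/\log k$ is admissible, and

$$\|T^n\|\ge\exp(ck^{1/4}/\log k).$$

Taking $n$ to be a large multiple of $\log k$ shows that a bound $\sup_n\|T^n\|\le k^{O(1)}$ requires $r\gtrsim k^{7/2}/\log k$. For $h\simeq k^{-2}$ it requires $r\gtrsim k^4/\log k$. So on these decompositions no coarse space of dimension $O(k^3)$ gives a uniformly power contractive iteration.

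## 7 Conclusion

For two families of minimally overlapping decompositions, and under (5.1), we have determined the spectral radius of the planar EMs-HS iteration to leading order. In three dimensions we have shown that no coarse space of dimension $O(k^3)$ prevents large error growth on the meshes of Remark 6.1.

The results concern the stationary iteration. They give no lower bound for Krylov methods and do not conflict with the BiCGSTAB experiments of [1]. They make no claim about boxes with tensor product weights, for which $M=0$. Theorem 5.1 also does not cover a fixed level with $H\simeq k^{-1}$, where (5.1) fails, or the modified method of [3].

Two questions remain. Can edge meshes graded toward the cross points restore convergence in the plane with $O(\log(H/h))$ additional functions per subdomain? Is the three-dimensional lower bound of roughly $H/h$ functions per subdomain attained by some coarse space?

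## References

1. S. Fu, S. Gong, G. Li and Y. Wang, On edge multiscale space based hybrid Schwarz preconditioner for Helmholtz problems with large wavenumbers, arXiv:2408.08198.
2. S. Fu, S. Gong, G. Li and Y. Wang, Discrete edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems, arXiv:2610.19354.
3. S. Fu, S. Gong, G. Li and Y. Liao, Robust edge multiscale space based hybrid Schwarz preconditioner for high-frequency Helmholtz problems, arXiv:2610.41095.
4. S. Fu, G. Li, R. Craster and S. Guenneau, Wavelet-based edge multiscale finite element method for Helmholtz problems in perforated domains, *Multiscale Model. Simul.* 19 (2021), 1684–1709.
5. Q. Hu and Z. Li, arXiv:2402.06905.
6. C. Ma, C. Alber, R. Scheichl and Y. Zhang, Two-level restricted additive Schwarz preconditioner based on multiscale spectral generalized FEM for heterogeneous Helmholtz problems, arXiv:2409.06533.
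7. J. Galkowski and E. A. Spence, Convergence theory for two-level hybrid Schwarz preconditioners for high-frequency Helmholtz problems, arXiv:2501.11060.
8. J. Galkowski, E. A. Spence and P.-H. Tournier, Two-level hybrid Schwarz preconditioners with preasymptotic piecewise-polynomial coarse spaces for the high-frequency Helmholtz equation, arXiv:2610.11774.
9. S. Gong, M. J. Gander, I. G. Graham, D. Lafontaine and E. A. Spence, Convergence of parallel overlapping domain decomposition methods for the Helmholtz equation, arXiv:2106.05218.
10. S. Gong, I. G. Graham and E. A. Spence, Convergence of restricted additive Schwarz with impedance transmission conditions for discretised Helmholtz problems, arXiv:2110.14495.
11. M. J. Gander and F. Kwok, Best Robin parameters for optimized Schwarz methods at cross points, *SIAM J. Sci. Comput.* 34 (2012), A1849–A1879.
12. A. Toselli and O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
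13. X. Feng and H. Wu, Discontinuous Galerkin methods for the Helmholtz equation with large wave number, *SIAM J. Numer. Anal.* 47 (2009), 2872–2896.
14. J. M. Melenk, *On Generalized Finite Element Methods*, PhD thesis, University of Maryland, 1995.
15. P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, 1985.
16. D. Jerison and C. Kenig, The Neumann problem on Lipschitz domains, *Bull. Amer. Math. Soc.* 4 (1981), 203–207.
17. D. Jerison and C. Kenig, The inhomogeneous Dirichlet problem in Lipschitz domains, *J. Funct. Anal.* 130 (1995), 161–219.
18. G. Verchota, Layer potentials and regularity for the Dirichlet problem for Laplace's equation in Lipschitz domains, *J. Funct. Anal.* 59 (1984), 572–611.
19. L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, *Math. Comp.* 54 (1990), 483–493.
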